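# A SHORT PROOF OF THE GAUSSIAN APPROXIMATION FOR KERNEL LS-SVM TRANSFER LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives an elementary proof of the theorem of Doz, Ren, Ovarlez and Couillet on the asymptotic law of the kernel LS-SVM score. The setting is theirs: $k$ centered Gaussian classes, dimension $p$ comparable to the sample size $n$, bounded covariances whose traces differ by $O(\sqrt p)$, and a smooth kernel whose derivative vanishes at the typical squared distance. We show that the score is an affine function of the squared norm of the test vector, up to $o(1/n)$ in probability. No random matrix theory is needed. The printed theorem requires two corrections, both shown to be necessary: a factor $n$ must be removed, and dividing by the standard deviation requires a lower bound on it. A short supplement treats kernels with non-zero derivative.

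***Index Terms*—** Least squares support vector machines, transfer learning, Gaussian mixtures, central limit theorem.

## 1. INTRODUCTION

A least squares support vector machine (LS-SVM) can transfer information between tasks by training on source and target samples together, with one real label per class. To choose these labels, one needs the distribution of the score of a new target sample. Doz, Ren, Ovarlez and Couillet [1, Theorem 1] give a Gaussian approximation of this distribution for large dimensional classes that differ only in covariance.

Their proof is outlined in [1] and follows the two-class analysis of Liao and Couillet [2, 3], which is the closest earlier work and the only route known to us. It starts from the operator norm approximation of the kernel matrix in [4], which builds on [5]. It then expands the resolvent, the dual vector, the bias and the test kernel vector, and multiplies these expansions.

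The present proof eliminates the bias exactly before making any approximation. A Frobenius norm bound then disposes of the resolvent. What remains is a comparison between weighted row averages of the kernel, and one conditional expectation evaluates all of them, for the test point and the training points alike.

The individual tools are known. Eliminating the bias by centering is standard in kernel ridge regression; see [6]. Entrywise Taylor expansion of the kernel comes from [5], and the leading term of the dual vector appears in [2]. The conditioning is the idea behind Hoeffding's projection [7], and the final use of Lyapunov's theorem is as in [3].

Our contributions are: (i) a self-contained proof of the correctly normalized theorem, with a bound on the remainder; (ii) an example showing why the printed statement must be corrected; (iii) an extension to kernels with non-zero derivative, which was known for two classes [3].

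*Notations:* $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathbf 1$ is the all-ones vector of $\mathbb R^n$, and $\mathbf P=\mathbf I_n-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. The variables $Z,Z_1,Z_2,\dots$ are independent standard Gaussians, independent of the data. We write $O_2(r)$ for a random variable with $L^2$ norm $O(r)$, uniformly in its indices. An average of such variables with bounded weights is again $O_2(r)$, hence $O_P(r)$, that is, of order $r$ in probability.

## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

Let $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf C_{a_i})$, $0\le i\le n$, be independent vectors of $\mathbb R^p$, with deterministic classes $a_i\in\{1,\dots,k\}$. The test vector is $\mathbf x=\mathbf x_0$, of class $a=a_0$, and the others form the training set. The proof treats source and target classes in the same way.

The vector $\mathbf c$ lists the class proportions in the training set, and $\boldsymbol\ell$ lists the class labels. Put $y_j=\ell_{a_j}$ for $1\le j\le n$, and

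$$
\tilde{\mathbf y}=\mathbf P\mathbf y,\qquad \mathbf P_c=\operatorname{diag}(\mathbf c)-\mathbf c\mathbf c^{\mathsf T},\qquad \mathbf C^\circ=\frac1n\sum_{j=1}^n\mathbf C_{a_j},\qquad \tau=\frac2p\operatorname{tr}\mathbf C^\circ .
$$

Let $\mathbf t\in\mathbb R^k$ have entries $t_m=p^{-1/2}\operatorname{tr}(\mathbf C_m-\mathbf C^\circ)$. Note that $\mathbf c^{\mathsf T}\mathbf t=0$.

### 2.2. Problem statement

Set $K_{ij}=f(\|\mathbf x_i-\mathbf x_j\|^2/p)$, $\mathbf K=\{K_{ij}\}_{i,j=1}^n$ and $\mathbf k(\mathbf x)=\{K_{0j}\}_{j=1}^n$. For $\gamma>0$, the LS-SVM score is $g(\mathbf x)=\boldsymbol\alpha^{\mathsf T}\mathbf k(\mathbf x)+b$, where

$$
\Big(\mathbf K+\frac n\gamma\mathbf I_n\Big)\boldsymbol\alpha+b\mathbf 1=\mathbf y,\qquad \mathbf 1^{\mathsf T}\boldsymbol\alpha=0. \tag{1}
$$

This is the system solved in [1, Eq. (2)]. We shall see that it has a unique solution with probability tending to one, even for indefinite kernels. When it does not, $g$ may be defined arbitrarily.

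### 2.3. Assumptions and non-trivial regime

We let $n\to\infty$ with $k$ and $\gamma$ fixed. All other quantities, including $f$, may depend on $n$.

**(A1)** The quantities $p/n$, $n/p$, $\|\boldsymbol\ell\|$, $\|\mathbf t\|$ and $\max_m\|\mathbf C_m\|$ are bounded.

**(A2)** The numbers $f(0),f(\tau),f'(\tau),f''(\tau)$ are bounded. There are constants $M,\delta>0$ and a sequence $\eta\to0$ with $\eta\ge n^{-1/2}$ such that, for $|s|\le\delta$,

$$
\big|f(\tau+s)-f(\tau)-f'(\tau)s-\tfrac12f''(\tau)s^2\big|\le Ms^2(|s|+\eta).
$$

For bounded labels, (A1) follows from the growth conditions that [1] takes from [3, 4]. It also allows vanishing class proportions, as when target data are scarce.

The inequality in (A2) holds with $\eta=n^{-1/2}$ if $f'''$ is uniformly bounded on $[\tau-\delta,\tau+\delta]$. This includes the kernel $f(s)=(s-\tau)^2$ used in [1].

It also holds for a fixed $f$ that is merely three times differentiable near $\tau_\infty=\lim\tau$, as in [1, 3], with $\eta=n^{-1/2}+|\tau-\tau_\infty|$. Indeed, the remainder equals $\frac12s^2(f''(\tau+s')-f''(\tau))$ for some $|s'|\le|s|$, and $f''(r)-f''(\tau_\infty)=O(|r-\tau_\infty|)$ near $\tau_\infty$.

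## 3. ASYMPTOTIC RESULTS

Let $\mathbf T=\{\operatorname{tr}(\mathbf C_m\mathbf C_{m'})\}_{m,m'=1}^k$, with $a$-th column $\mathbf t_{\mathbf C,a}$. Written out, the mean and variance of [1, Eqs. (12), (13)] are

$$
\begin{aligned}
\mathrm E_a&=\mathbf c^{\mathsf T}\boldsymbol\ell+\gamma f''(\tau)\,\boldsymbol\ell^{\mathsf T}\mathbf P_c\big(p^{-1}\mathbf t\,t_a+2p^{-2}(\mathbf t_{\mathbf C,a}-\mathbf T\mathbf c)\big),\\
\mathrm V_a&=2\gamma^2f''(\tau)^2p^{-3}(\boldsymbol\ell^{\mathsf T}\mathbf P_c\mathbf t)^2\operatorname{tr}\mathbf C_a^2 .
\end{aligned}
$$

Define the bounded scalar and the matrix of bounded norm

$$
\theta=\frac1n\sum_{j=1}^n\tilde y_jt_{a_j},\qquad \mathbf B=\frac1n\sum_{j=1}^n\tilde y_j\mathbf C_{a_j}.
$$

The $m$-th entry of $\mathbf P_c\boldsymbol\ell$ is the sum of $\tilde y_j/n$ over class $m$. Hence $\theta=\boldsymbol\ell^{\mathsf T}\mathbf P_c\mathbf t$ and

$$
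\mathrm E_a=\mathbf c^{\mathsf T}\boldsymbol\ell+\frac{\gamma f''(\tau)}{p}\Big(\theta t_a+\frac2p\operatorname{tr}\mathbf B(\mathbf C_a-\mathbf C^\circ)\Big). \tag{2}
$$

**Theorem 1** (Gaussian approximation)**.** *Assume (A1), (A2) and, as in [1], $f'(\tau)=0$. Then*

$$
g(\mathbf x)=\mathrm E_a+L+O_P(\eta/n),\qquad L=\frac{\gamma f''(\tau)\theta}{p^{3/2}}\big(\|\mathbf x\|^2-\operatorname{tr}\mathbf C_a\big). \tag{3}
$$

*Moreover:*

*(i) For every bounded continuous function $\phi$,*

$$
\mathbb E\,\phi\big(n(g(\mathbf x)-\mathrm E_a)\big)-\mathbb E\,\phi\big(n\mathrm V_a^{1/2}Z\big)\to0 .
$$

*(ii) If $\liminf n^2\mathrm V_a>0$, or more generally if $n\mathrm V_a^{1/2}/\eta\to\infty$, then*

$$
\mathrm V_a^{-1/2}\big(g(\mathbf x)-\mathrm E_a\big)\xrightarrow{d}\mathcal N(0,1).
$$

**Remark.** The statement in [1] has $n\mathrm V_a^{-1/2}$ in place of $\mathrm V_a^{-1/2}$. That factor is appropriate only if $\mathrm V_a$ denotes the asymptotic variance of $ng(\mathbf x)$, which is $n^2$ times the printed formula. The statement also gives no lower bound on $\mathrm V_a$, which can vanish. Section 4.1 shows that both points need correcting. Part (i) holds with no condition on $\mathrm V_a$, and corresponds to the formulation in [3].

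The proof begins with a deterministic lemma.

**Lemma 1.** *Let $\mathbf A=\frac\gamma n\mathbf P\mathbf K\mathbf P$ and $\mathbf v=\mathbf P\big(\mathbf k(\mathbf x)-\frac1n\mathbf K\mathbf 1\big)$. If $\|\mathbf A\|\le\frac12$, then (1) has a unique solution, and*

$$
\Big|g(\mathbf x)-\mathbf c^{\mathsf T}\boldsymbol\ell-\frac\gamma n\tilde{\mathbf y}^{\mathsf T}\mathbf v\Big|\le\frac{2\gamma}n\|\mathbf A\|\,\|\tilde{\mathbf y}\|\,\|\mathbf v\|.
$$

*Proof.* Projecting onto $\mathbf 1$ and its orthogonal complement shows that (1) is equivalent to

$$
b=\mathbf c^{\mathsf T}\boldsymbol\ell-\tfrac1n\boldsymbol\alpha^{\mathsf T}\mathbf K\mathbf 1,\qquad(\mathbf I_n+\mathbf A)\boldsymbol\alpha=\tfrac\gamma n\tilde{\mathbf y}.
$$

The last equation forces $\boldsymbol\alpha=\mathbf P\boldsymbol\alpha$. Thus $g(\mathbf x)=\mathbf c^{\mathsf T}\boldsymbol\ell+\frac\gamma n\tilde{\mathbf y}^{\mathsf T}(\mathbf I_n+\mathbf A)^{-1}\mathbf v$. Finally, $\|(\mathbf I_n+\mathbf A)^{-1}-\mathbf I_n\|\le2\|\mathbf A\|$. ∎

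We also use one Gaussian fact. Let $\boldsymbol\xi$ be a standard Gaussian vector of dimension at most $2p$, and let $\mathbf N$ be symmetric with bounded eigenvalues $\lambda_r$. Diagonalization gives

$$
\boldsymbol\xi^{\mathsf T}\mathbf N\boldsymbol\xi-\operatorname{tr}\mathbf N\overset d=\sum_r\lambda_r(Z_r^2-1). \tag{4}
$$

This sum has variance $2\operatorname{tr}\mathbf N^2=O(p)$. Its sixth moment is $O(p^3)$, because a term in the expanded sixth power has mean zero unless each of its indices occurs at least twice.

*Proof of Theorem 1.*

**Step 1: reduction to row averages.** For distinct $i,j\in\{0,\dots,n\}$, put

$$
u_i=\frac{\|\mathbf x_i\|^2-\operatorname{tr}\mathbf C^\circ}{\sqrt p},\qquad z_{ij}=\frac{\mathbf x_i^{\mathsf T}\mathbf x_j}{\sqrt p},\qquad d_{ij}=u_i+u_j-2z_{ij},
$$

so that $\|\mathbf x_i-\mathbf x_j\|^2/p=\tau+d_{ij}/\sqrt p$. Set $d_{ii}=0$.

Both $u_i$ and $z_{ij}$ are Gaussian quadratic forms up to a constant, with means $t_{a_i}$ and $0$. By (4), they have bounded sixth moments, and so does $d_{ij}$. Markov's inequality and a union bound give

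$$
\mathbb P\big(\max_{i,j}|d_{ij}|>\delta\sqrt p\big)=O(n^2p^{-3})\to0.
$$

Outside this event, (A2) gives, for all $i,j$,

$$
K_{ij}=f(\tau)+\big(f(0)-f(\tau)\big)1_{\{i=j\}}+H_{ij},\qquad H_{ij}=\frac{f''(\tau)}{2p}d_{ij}^2+R_{ij},
$$

where $|R_{ij}|\le Mp^{-1}d_{ij}^2(p^{-1/2}|d_{ij}|+\eta)$. Set $R_{ij}=0$ on the exceptional event, which does not affect estimates in probability. Then $R_{ij}=O_2(\eta/n)$ and $H_{ij}=O_2(1/n)$.

Since $\mathbf P\mathbf 1=\mathbf 0$, bounding the operator norm by the Frobenius norm yields

$$
\|\mathbf P\mathbf K\mathbf P\|\le|f(0)-f(\tau)|+\Big(\sum_{i,j=1}^nH_{ij}^2\Big)^{1/2}=O_P(1).
$$

Similarly, $\mathbf v=\mathbf P\mathbf h$ with $h_j=H_{0j}-\frac1n\sum_{i=1}^nH_{ij}=O_2(1/n)$, so $\|\mathbf v\|=O_P(n^{-1/2})$. As $\|\tilde{\mathbf y}\|=O(\sqrt n)$, Lemma 1 applies with probability tending to one, with error $O_P(n^{-2})$. Using $\tilde{\mathbf y}^{\mathsf T}\mathbf v=\tilde{\mathbf y}^{\mathsf T}\mathbf h$, we obtain

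$$
g(\mathbf x)=\mathbf c^{\mathsf T}\boldsymbol\ell+\frac{\gamma f''(\tau)}{2p}\Big(F_0-\frac1n\sum_{i=1}^nF_i\Big)+O_P(\eta/n),\qquad F_i=\frac1n\sum_{j=1}^n\tilde y_jd_{ij}^2. \tag{5}
$$

**Step 2: one conditional expectation.** Fix $i\in\{0,\dots,n\}$. Given $\mathbf x_i$, the terms of $F_i$ are independent, so

$$
\mathbb E\big(F_i-\mathbb E[F_i\mid\mathbf x_i]\big)^2\le n^{-2}\sum_j\tilde y_j^2\,\mathbb E d_{ij}^4=O(1/n).
$$

For $j\ne i$, the cross term $(u_i+u_j)z_{ij}$ is odd in $\mathbf x_j$. Therefore

$$
\mathbb E[d_{ij}^2\mid\mathbf x_i]=u_i^2+2u_it_{a_j}+\mathbb Eu_j^2+\frac4p\mathbf x_i^{\mathsf T}\mathbf C_{a_j}\mathbf x_i .
$$

Sum this with weights $\tilde y_j/n$. When $i\ge1$, including the right-hand side for $j=i$ costs only $O_2(1/n)$. The term $u_i^2$ then drops out because $\sum_j\tilde y_j=0$. Also, (4) gives $\mathbf x_i^{\mathsf T}\mathbf B\mathbf x_i=\operatorname{tr}\mathbf B\mathbf C_{a_i}+O_2(\sqrt p)$. Hence

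$$
F_i=\beta+2\theta u_i+\frac4p\operatorname{tr}\mathbf B\mathbf C_{a_i}+O_2(n^{-1/2}),
$$

where $\beta=\frac1n\sum_j\tilde y_j\mathbb Eu_j^2$ does not depend on $i$.

The average $\frac1n\sum_{i=1}^nu_i$ has mean $\mathbf c^{\mathsf T}\mathbf t=0$ and variance $O(1/n)$. Consequently,

$$
F_0-\frac1n\sum_{i=1}^nF_i=2\theta u_0+\frac4p\operatorname{tr}\mathbf B(\mathbf C_a-\mathbf C^\circ)+O_2(n^{-1/2}).
$$

Insert this in (5), write $u_0=t_a+p^{-1/2}(\|\mathbf x\|^2-\operatorname{tr}\mathbf C_a)$, and compare with (2). This proves (3).

**Step 3: the limit law.** By (4), $L$ has the law of $\sum_r\nu_r(Z_r^2-1)$, with $\max_r|\nu_r|=O(n^{-3/2})$ and $2\sum_r\nu_r^2=\mathrm V_a$. Under the hypothesis of (ii),

$$
\mathrm V_a^{-3/2}\sum_r|\nu_r|^3\le\mathrm V_a^{-1/2}\max_r|\nu_r|=O\big(\eta/(n\mathrm V_a^{1/2})\big)\to0 .
$$

This is the third moment condition of Lyapunov's central limit theorem, so $\mathrm V_a^{-1/2}L\xrightarrow d\mathcal N(0,1)$. The remainder in (3) is $o_P(\mathrm V_a^{1/2})$, and (ii) follows.

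For (i), the sequence $n^2\mathrm V_a$ is bounded, so it suffices to consider subsequences along which it converges. If the limit is positive, apply (ii). If it is zero, then $n\mathrm V_a^{1/2}Z$ tends to zero in probability, and so does $n(g(\mathbf x)-\mathrm E_a)$ by (3). ∎

Suppose that the hypothesis of (ii) holds for both target classes $T_1,T_2$. Convergence to a continuous distribution function is uniform. The rule that selects $T_2$ when $g(\mathbf x)>s$ therefore has balanced error rate

$$
\frac12\,\mathbb P\Big(Z>\frac{s-\mathrm E_{T_1}}{\mathrm V_{T_1}^{1/2}}\Big)+\frac12\,\mathbb P\Big(Z>\frac{\mathrm E_{T_2}-s}{\mathrm V_{T_2}^{1/2}}\Big)+o(1),
$$

uniformly in $s$. This is the expression used in [1, Eq. (14)].

## 4. AN EXAMPLE AND AN EXTENSION

The proof of Theorem 1 does not depend on this section.

### 4.1. Toy example: the two corrections

Take $p=n$, $f(s)=(s-2)^2$ and four classes of equal size. Give $S_1,T_1$ the label $-1$ and covariance $(1-\varepsilon)\mathbf I_p$. Give $S_2,T_2$ the label $+1$ and covariance $(1+\varepsilon)\mathbf I_p$. For $0\le\varepsilon\le n^{-1/2}$, both assumptions hold, with $\tau=2$, $f'(\tau)=0$ and

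$$
\mathrm V_a=8\gamma^2\varepsilon^2(1\pm\varepsilon)^2/n .
$$

*The factor $n$.* If $\varepsilon=n^{-1/2}$, then $n^2\mathrm V_a\to8\gamma^2$. By (ii), $n\mathrm V_a^{-1/2}|g(\mathbf x)-\mathrm E_a|\to\infty$ in probability. The printed normalization therefore cannot hold.

*The lower bound.* Fix $n$, take $\varepsilon=0$, and let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$. The determinant of $\mathbf I_n+\mathbf A$ is a polynomial in $\mathbf X$ equal to $1$ at $\mathbf X=\mathbf 0$, so it is almost surely non-zero. Since $\boldsymbol\alpha\ne\mathbf 0$ and $\mathbf X$ is almost surely invertible, the polynomial $g$ has non-zero cubic part $-4p^{-2}\|\mathbf x\|^2\mathbf x^{\mathsf T}\mathbf X\boldsymbol\alpha$. Hence $g(\mathbf x)\ne\mathrm E_a$ almost surely.

Now write $\mathbf x_i=(1\pm\varepsilon)^{1/2}\boldsymbol\xi_i$ with standard Gaussian $\boldsymbol\xi_i$, and let $\varepsilon\downarrow0$. By continuity, $\mathrm V_a^{-1/2}|g(\mathbf x)-\mathrm E_a|\to\infty$ almost surely. We can thus choose $\varepsilon_n\in(0,n^{-1/2}]$ so that this ratio exceeds $n$ with probability at least $1-1/n$. Positivity of $\mathrm V_a$ alone is not enough for (ii).

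### 4.2. Kernels with $f'(\tau)\neq0$

Here we use one standard bound: a $p\times n$ matrix $\mathbf G$ of independent standard Gaussians satisfies $\mathbb E\|\mathbf G\|\le\sqrt p+\sqrt n$ [8, Theorem 5.32]. Applied class by class, it gives $\|\mathbf X\|=O_P(\sqrt n)$.

**Proposition 1.** *Under (A1) and (A2) alone, parts (i) and (ii) of Theorem 1 hold with $\mathrm V_a$ replaced throughout by $\mathrm V_a+\mathrm V_a'$, where*

$$
\mathrm V_a'=\frac{4\gamma^2f'(\tau)^2}{np^2}\operatorname{tr}\mathbf D\mathbf C_a,\qquad\mathbf D=\frac1n\sum_{j=1}^n\tilde y_j^2\mathbf C_{a_j}.
$$

*Proof.* Steps 1 and 2 apply to $f_0(s)=f(s)-f'(\tau)(s-\tau)$. Put $\rho=-2f'(\tau)/p$, $\bar{\mathbf x}=\mathbf X\mathbf 1/n$ and $\mathbf w=\mathbf X\tilde{\mathbf y}/n$.

Passing from $f_0$ to $f$ adds $\rho\mathbf P\mathbf X^{\mathsf T}\mathbf X\mathbf P$ to $\mathbf P\mathbf K\mathbf P$, and adds $\rho\mathbf P\mathbf X^{\mathsf T}(\mathbf x-\bar{\mathbf x})$ to $\mathbf v$. Both additions have norm $O_P(1)$, so the error in Lemma 1 is $O_P(n^{-3/2})$. Thus

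$$
g(\mathbf x)=\mathrm E_a+L+\gamma\rho\,\mathbf w^{\mathsf T}(\mathbf x-\bar{\mathbf x})+O_P(\eta/n).
$$

The $z_{ij}$ with $1\le i<j\le n$ are centered and uncorrelated, so

$$
\mathbf w^{\mathsf T}\bar{\mathbf x}=\frac{\sqrt p}{n^2}\Big(\sum_j\tilde y_ju_j+\sum_{i<j}(\tilde y_i+\tilde y_j)z_{ij}\Big)=O_2(n^{-1/2}).
$$

After multiplication by $\gamma\rho$, this term joins the remainder.

Next, $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf D/n)$ is independent of $\mathbf x$. Hence $(\mathbf x,\mathbf w^{\mathsf T}\mathbf x)$ has the law of $(\mathbf x,Z\sqrt{q/n})$, where $q=\mathbf x^{\mathsf T}\mathbf D\mathbf x$. Let $\bar q=\mathbb Eq=\operatorname{tr}\mathbf D\mathbf C_a$. As $\mathbf D$ is non-negative definite, (4) gives $\operatorname{Var}q=O(\bar q)$. If $\bar q>0$, then

$$
\mathbb E(\sqrt q-\sqrt{\bar q})^2\le\operatorname{Var}(q)/\bar q=O(1),
$$

while $\bar q=0$ forces $q=0$ almost surely.

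It follows that $L+\gamma\rho\,\mathbf w^{\mathsf T}\mathbf x$ has the law of $L+(\mathrm V_a')^{1/2}Z+O_2(n^{-3/2})$. Split the Gaussian term into $p$ independent Gaussians of standard deviation $(\mathrm V_a'/p)^{1/2}=O(n^{-3/2})$. Step 3 then applies with total variance $\mathrm V_a+\mathrm V_a'$. ∎

For two classes with labels $\pm1$, this recovers the centered case of [3, Theorem 2].

## 5. CONCLUDING REMARKS

In the regime of [1], the regularization $n/\gamma$ dominates the centered kernel matrix, whose norm stays bounded in probability. The LS-SVM therefore reduces to a weighted kernel average, which can be analyzed with scalar moments. When $f'(\tau)=0$, the only randomness left at scale $1/n$ is the squared norm of the test vector. The argument uses the fact that $\gamma$ is fixed, as in [1], and does not address $\gamma$ of order $n$.
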